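\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{What a Single Microphone Determines: \\ Exact Blind Source Separation with Signal Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single microphone records the sum $x(t)$ of the waveforms of several independent sources. This paper determines which properties of a source can be recovered exactly from such a recording, whatever the other sources may be. Each waveform is an arbitrary analytic function of a hidden diffusion, which may have any dimension and any positive definite analytic local covariance. Invariants obtained by iterating local velocity correlations divide the variables of a source into a ``content" and a ``carrier," the latter having an affine local covariance. The content is locally a function of the invariants of every mixture in which the source takes part, and no other variable has this property. Near almost every instant, the recording alone determines a unique finest factorization of its content, with no Gaussian exception. A bounded waveform on a complete state space never has a carrier. Consequently, any number of indecomposable sources of this kind are determined, up to order and additive constants, by an arbitrarily short segment of their sum, provided that no two are one-dimensional twins. The results are illustrated with speech-like sounds that are separated in closed form.
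\end{abstract}

\section{Introduction}

A microphone in a crowded room delivers one number at each instant: the sum of the waveforms emitted by everything in the room. A listener can nevertheless follow one voice, often without knowing how many others are present. Blind source separation (BSS) is the problem of doing this by computation. Much is known about it when there are enough sensors to make the mixing invertible. With a single sensor, it is usually regarded as ill-posed.

Consider a scalar time series
\begin{equation}
\label{mixture}
x(t)=\sum_{i=1}^N h_i(s_i(t)),
\end{equation}
where $s_i(t)$ is the hidden, possibly multidimensional, state of source $i$, where $h_i$ converts that state into a waveform, and where the states evolve independently. There are three natural questions: 1) which properties of a source can be recovered from $x$, regardless of the other sources; 2) can these be found without knowing $N$, the functions $h_i$, or the dynamics; 3) when can the waveforms themselves be recovered? Some information is certainly lost. Two independent Brownian motions add up to a Brownian motion, and similar addition laws hold for squared Bessel processes~\cite{Shiga} and for affine processes in general~\cite{Duffie}.

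Levin~\cite{Levin-invariants} proposed that sources be separated by means of scalar invariants, constructed from local correlations of the data's velocity. In a numerical experiment, he recovered the vocal tract states of two synthetic voices from one microphone. He observed that this gave the content of the utterances but not their waveforms. His theory assumes an invertible mixture, and the passage from one channel to such a mixture was made empirically, with a filter bank. The present paper shows that the division he observed is a general law for noise-driven sources, and it locates the dividing line exactly. For sources that are analytic functions of hidden diffusions, the answers are as follows.
\begin{enumerate}
\item Every source has a canonical \textit{content}: the smallest set of variables over which its local covariance is affine, in the sense of Theorem~\ref{normal form}. The content can be recovered locally from every mixture, and nothing else can (Theorem~\ref{extraction}). Thus, the affine addition laws are the only obstruction to local recovery.
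\item The recording determines, blindly and uniquely, a finest list of content components near almost every instant. The content of each source is a part of this list (Theorem~\ref{blind}).
\item A bounded waveform on a complete state space is always part of the content (Theorem~\ref{bounded}). Apart from one-dimensional twins, sums of indecomposable sources of this kind have a unique finest decomposition, globally in time (Theorem~\ref{global} and Corollary~\ref{main corollary}).
\end{enumerate}

These results differ from earlier ones in several ways. First of all, the mixing is not invertible, as it is in linear BSS~\cite{Comon} and in the identifiability theory of nonlinear BSS~\cite{Levin-JAP,Singer,Hyvarinen,Schell,Wang-SDE}. Overcomplete linear BSS identifies a mixing matrix from several sensors, rather than the values of the sources~\cite{Seigal}. The non-invertible model of~\cite{Chen} assumes that the hidden state is a function of a window of observations, which is the kind of statement proved here. Furthermore, exact single-channel results have relied on disjoint spectra~\cite{Davies}, on finite alphabets~\cite{Behr}, or on disjointness in the sense of ergodic theory~\cite{Furstenberg}. The sources in this paper have continuous values and may even be identically distributed. In addition, no source is assumed to be generic, and the rotational ambiguity left by the second-order method of~\cite{Levin-JAP} does not arise.

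Several ingredients are borrowed. The local velocity correlation is used as a Riemannian metric in~\cite{Levin-JAP,Singer}. Quadratic variations are used as additional observations in noise-free filtering~\cite{Joannides,Crisan} and as state variables in finance~\cite{Collin}. Counting independent derived observations is the classical test of nonlinear observability~\cite{Hermann}. The new step is to ask what remains observable after \textit{finitely many arbitrary linear conditions} have been imposed on the invariants. This turns out to be precisely the damage that other sources can do.

Section II develops the method and proves the main results. Section III works out examples, and Section IV discusses the scope of the theory. The appendix supplies the facts about sample paths that are used along the way.

\section{Method}

The method begins with an infinite family of invariants that can be computed from $x(t)$ and that are additive over independent sources. These are used to define the content of a source and to derive a normal form for the remainder. We then show that the content survives every mixture. Finally, we give a blind procedure that separates it and prove that the result is unique.

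A \textit{source} consists of a connected real-analytic Riemannian manifold $M$ (the state space) and an analytic function $h$ on $M$. For functions $u,v$ on $M$, write $\Gamma(u,v)=\langle\nabla u,\nabla v\rangle$. In coordinates, $\Gamma(s_k,s_l)$ is the inverse of the metric, and it plays the role of the local velocity correlation. To measure it, let
\begin{displaymath}
D_nU(t)=2^{n/2}\,\big(U(t+2^{-n})-U(t)\big)
\end{displaymath}
be the normalized velocity of a signal $U$ on $(0,T)$. Following~\cite{Russo}, define the bracket
\begin{equation}
\label{bracket}
[U,V]=\lim_{n\to\infty}D_nU\,D_nV ,
\end{equation}
where the limit is taken weakly in $L^2$ of each compact time interval. A \textit{trajectory} is a continuous path $s:(0,T)\to M$ such that
\begin{equation}
\label{trajectory}
[u(s),v(s)](t)=\Gamma(u,v)(s(t))
\end{equation}
for all smooth $u$ and $v$. A \textit{diffusion} is a non-explosive process on $M$ whose generator is half the Laplacian plus an arbitrary smooth drift.

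\begin{lemma}
\label{paths}
(a) Almost every path of a diffusion is a trajectory. (b) Let $u$ be analytic and not identically zero on a connected open subset of $M$. Then every trajectory spends zero time in the zero set of $u$.
\end{lemma}

The proof is in the appendix. The \textit{mixture} of $N$ sources is the source whose state space is the Riemannian product $M_1\times\cdots\times M_N$ and whose waveform is $\sum_ih_i$. Independent diffusions form a diffusion on this product. A \textit{representation} of $x$ is a finite list of sources, together with a trajectory of their mixture, such that (\ref{mixture}) holds.

The invariants are the signals $x$, $[x,x]$, $[x,[x,x]]$, and so on. Let $\E$ be the real vector space whose basis consists of all formal expressions built from one symbol $\mathsf{x}$ with a commutative bracket, and extend the bracket bilinearly. Let $\E'$ be the span of the basis expressions other than $\mathsf{x}$. For a given source, define analytic functions $I_\tau$, linear in $\tau\in\E$, by
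\begin{equation}
\label{invariants}
I_{\mathsf{x}}=h,\qquad I_{[\alpha,\beta]}=\Gamma(I_\alpha,I_\beta).
\end{equation}
By (\ref{trajectory}), each signal $I_\tau(s(t))$ can be computed from the waveform alone. In a mixture, functions of different states have orthogonal gradients. Therefore, by induction,
\begin{equation}
\label{additive}
I_\tau(s_1,\ldots,s_N)=\sum_i I^{(i)}_\tau(s_i),
\end{equation}
where $I^{(i)}_\tau$ is the invariant of source $i$.

We say that $I_\tau$ belongs to a subspace $\U\subset\E$ if $\tau\in\U$. The \textit{rank} of $\U$ is the largest number of invariants $u_1,\ldots,u_k$ in $\U$ whose Gram determinant $\det\Gamma(u_a,u_c)$ is not identically zero. This determinant is then nonzero at almost every point and, by Lemma~\ref{paths}, at almost every time. Hence, ranks can be read from any segment of the recording. Each point at which the determinant is nonzero has a neighborhood on which all invariants in $\U$ are analytic functions of $u_1,\ldots,u_k$.

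Call a subspace \textit{cofinite} if it has finite codimension in $\E$. The \textit{content dimension} of a source is
\begin{equation}
\label{content dimension}
r=\min\{\operatorname{rank}\U:\ \U\mbox{ is cofinite}\}.
\end{equation}
Choose a cofinite subspace of rank $r$, and choose invariants $b=(b_1,\ldots,b_r)$ that realize its rank. An analytic function $\phi$ is a \textit{content function} if
\begin{displaymath}
d\phi\wedge db_1\wedge\cdots\wedge db_r\equiv0 .
\end{displaymath}
This notion does not depend on the choices, because the intersection of two cofinite subspaces of rank $r$ is again cofinite and of rank $r$. Let $\B$ be the set of $\tau$ for which $I_\tau$ is a content function. Then $\B$ is a cofinite subspace, and
\begin{equation}
\label{stability}
\mbox{every cofinite subspace of $\B$ has rank $r$.}
\end{equation}
Any invariants $b$ that realize the rank of $\B$ will be called \textit{content variables}. A point is \textit{regular} if some content variables have a nonzero Gram determinant there. Finally, let $m$ be the codimension of $\B$, and let $w_1,\ldots,w_m$ be the invariants of a basis of a complement of $\B$. These form the \textit{carrier}. Every invariant is a content function plus a linear combination of the $w_k$ with constant coefficients.

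\begin{theorem}
\label{normal form}
If $\alpha\in\E$ and $\tau\in\B$, then $[\alpha,\tau]\in\B$. Consequently, near each regular point,
\begin{equation}
\label{affine}
\begin{aligned}
\Gamma(b_a,b_c)&=G_{ac}(b),\\
\Gamma(b_a,w_k)&=K_{ak}(b),\\
\Gamma(w_k,w_l)&=L_{kl}(b)+\textstyle\sum_j c_{kl}^j\,w_j,\\
h&=h_0(b)+\textstyle\sum_j\ell_j\,w_j,
\end{aligned}
\end{equation}
where $G,K,L,h_0$ are analytic and where $c_{kl}^j,\ell_j$ are constants. Conversely, suppose that any finite lists $b',w'$ of analytic functions satisfy equations of this form on an open set. Then the content variables are functions of $b'$ near almost every point of that set.
\end{theorem}

\begin{proof}
Fix $\alpha$. The $\tau\in\B$ for which $[\alpha,\tau]\in\B$ form the kernel of a linear map from $\B$ to the finite-dimensional space $\E/\B$. By (\ref{stability}), content variables $b$ can be chosen from this kernel. On some open set, each $\Gamma(I_\alpha,b_a)$ is then a function of $b$, and any $\tau\in\B$ has $I_\tau=\phi(b)$. Therefore,
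\begin{displaymath}
I_{[\alpha,\tau]}=\sum_a\partial_a\phi(b)\,\Gamma(I_\alpha,b_a)
\end{displaymath}
is a function of $b$ on that set. By analyticity, it is a content function. This gives the first two lines of (\ref{affine}). The last two hold because $\Gamma(w_k,w_l)$ and $h$ are invariants.

For the converse, the functions $\phi(b')+\sum_j\ell_jw'_j$ form a vector space that contains $h$ and is closed under $\Gamma$. It therefore contains every invariant. The invariants that are functions of $b'$ alone come from a cofinite subspace, and content variables can be chosen from its intersection with $\B$.
\end{proof}

Thus, the local covariance of the content depends only on the content, and the local covariance of the carrier is affine in the carrier. We say that a source \textit{has no carrier} if $m=0$. By Theorem~\ref{normal form}, this happens if and only if $h$ is a content function.

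The next lemma is the reason for the definition (\ref{content dimension}). Let $r_i$, $\B_i$, and $b^{(i)}$ refer to source $i$ of a mixture.

\begin{lemma}
\label{sum}
Let $\U$ be cofinite. At almost every joint state, the span of the differentials of the mixture's invariants in $\U$ contains all of the $db^{(i)}_a$. Consequently, the mixture has content dimension $\sum_ir_i$, and its content functions are those that are locally functions of $(b^{(1)},\ldots,b^{(N)})$. The mixture has no carrier if and only if none of its sources has one.
\end{lemma}

\begin{proof}
Fix $i$, and fix the states $s_j$ of all other sources. The subspace
\begin{displaymath}
\U'=\{\tau\in\U\cap\B_i:\ dI_\tau^{(j)}(s_j)=0\mbox{ for all }j\neq i\}
\end{displaymath}
is cofinite, because the other state spaces are finite-dimensional. By (\ref{stability}), it has rank $r_i$ for source $i$. So, for almost every $s_i$, the $dI^{(i)}_\tau(s_i)$ with $\tau\in\U'$ have the same span as the $db^{(i)}_a$. By (\ref{additive}), these are also the differentials of the mixture's invariants at the joint state. Fubini's theorem gives the first assertion.

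For $\U=\bigcap_i\B_i$, the span is no larger than that of the $db_a^{(i)}$. This gives the second assertion. Finally, $\sum_idh_i$ lies in that span if and only if each $dh_i$ lies in the span of the corresponding $db^{(i)}_a$.
\end{proof}

We can now say exactly what is recoverable from every mixture when the model is known.

\begin{theorem}
\label{extraction}
Let $\phi$ be an analytic function on the state space of a source.

(a) Suppose that $\phi$ is a content function. In every mixture containing this source, there are finitely many invariants of the mixture, belonging to $\E'$, such that $\phi$ is an analytic function of them near almost every joint state.

(b) Suppose that $\phi$ is not a content function. Mix the source with $m$ copies of itself, and let all of them evolve as independent diffusions. Then almost every joint state $p$ has arbitrarily small neighborhoods $O$ with the following property. For the process started at $p$, no measurable function of the recording on $[0,T]$ is almost surely equal to the value of $\phi$ at time $T$, on the event that the process stays in $O$.

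In particular, a waveform can be recovered locally from every mixture if and only if its source has no carrier.
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{sum} with $\U=\E'$, and take invariants that realize the rank of $\E'$ in the mixture.

For (b), fix content variables $b$, and let $V(z)=\ker db(z)$ at the points $z$ where $db$ has rank $r$. The subspaces $dw(V(z))$ together span $\R^m$, since otherwise a nontrivial combination of the $w_k$ would be a content function. So $m$ of them suffice, with repetition allowed. This means that
\begin{displaymath}
(z_1,\ldots,z_m)\mapsto\Big(b(z_1),\ldots,b(z_m),\sum_{k=1}^m w(z_k)\Big)
\end{displaymath}
is a submersion at one point, and hence at almost every point. Let $z_1,\ldots,z_m$ be the states of the copies, and let $z_0$ be the state of the original. For almost every $z_0$, there is a $\xi_0\in V(z_0)$ with $d\phi(\xi_0)\neq0$. Choose $\xi_k\in V(z_k)$ so that $\sum_{k=0}^mdw(\xi_k)=0$. By (\ref{additive}), the tangent vector $(\xi_0,\ldots,\xi_m)$ annihilates every invariant of the mixture, but it does not annihilate $\phi$. Lemma~\ref{hidden} in the appendix shows that this precludes recovery.
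\end{proof}

Carriers are absent under a simple physical condition. The following result is related to the fact that an affine process with compact state space has no diffusive part~\cite{Kruhner}.

\begin{theorem}
\label{bounded}
If $M$ is complete and $h$ is bounded, the source has no carrier. In particular, no source with a compact state space has a carrier.
\end{theorem}

\begin{proof}
Let $z$ be a point at which the Gram matrix $G$ of some content variables $b$ is invertible. Let $Y$ be the closed set on which all invariants in $\B$ have the same values as at $z$. By Theorem~\ref{normal form}, $G$ and $\Gamma(h,b_a)$ are constant on $Y$. In particular, $G$ is invertible on $Y$, so $Y$ coincides near each of its points with a level set of $b$. It is therefore a closed submanifold. The component of $\nabla h$ tangent to $Y$ equals $\nabla v$, where
\begin{displaymath}
v=h-\sum_a\kappa_ab_a,\qquad \kappa=G^{-1}\Gamma(b,h)\big|_z .
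\end{displaymath}
Because $\kappa$ is constant, $v$ is itself an invariant.

Let $\gamma(\theta)$ be the integral curve of $\nabla v$ through $z$, which stays in $Y$. On $Y$, every invariant is an affine function of $w$. This applies to $\Gamma(v,w_k)$, so $w(\gamma(\theta))$ satisfies an affine differential equation with constant coefficients. Hence, every invariant is an exponential polynomial in $\theta$ along $\gamma$. This includes the squared speed $\Gamma(v,v)$. So $\gamma$ has finite length on bounded intervals and, by completeness, is defined for all real $\theta$.

Now $h(\gamma(\theta))$ is an exponential polynomial that is bounded on $\R$. It is therefore a finite trigonometric sum, and thus almost periodic. It is also nondecreasing, because its derivative is $|\nabla v|^2$. It follows that it is constant and that $\nabla v(z)=0$. Since $z$ was any point with invertible $G$, $h$ is a content function.
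\end{proof}

So far, the sources have been assumed to be known. Suppose now that only $x(t)$ is given and that it has at least one representation. Its content can be separated by the following procedure.
\begin{enumerate}
\item Use (\ref{bracket}) to compute the invariants of $x$.
\item Use their Gram determinants to find $r$ and $\B$. Choose content variables $b(t)$ and a time $t_0$ at which their Gram matrix is invertible.
\item For each $\tau\in\B$, plot the signal $I_\tau$ against $b$ for $t$ near $t_0$, and find the analytic germ $\phi_\tau$ for which $I_\tau=\phi_\tau(b)$. These germs include the Gram matrix $G(b)$. Call a small ball around $b(t_0)$, with metric $G^{-1}$, the \textit{content space}.
\item Find all \textit{splittings} of the content space. A splitting is a parallel field of orthogonal projections, defined near $b(t_0)$, that commutes with the Hessian of $\phi_\tau$ for all $\tau$ in some cofinite subspace of $\B$.
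\item Take the minimal nonzero splittings. Find coordinates $(y_1,\ldots,y_J)$ in which the content space is a Riemannian product and these splittings project onto its factors.
\item Output the possibly multidimensional signals $y_1(t),\ldots,y_J(t)$.
\end{enumerate}

\begin{theorem}
\label{blind}
The output is well defined. It depends only on $x$ and $t_0$, up to a permutation and an invertible analytic transformation of each $y_j$. Given any representation of $x$, the following statements hold near almost every $t_0$.

(a) The list $y_1,\ldots,y_J$ can be partitioned among the sources so that the content variables of each source are an invertible analytic function of its part.

(b) If the content space of a source has no splittings other than $0$ and $1$, its part has at most one member.

(c) If a source has no carrier, its waveform is determined by $x$ and its part, up to an additive constant.
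\end{theorem}

\begin{proof}
Ranks are determined by $x$, and so are $r$ and $\B$. Any representation shows that the $\phi_\tau$ exist and are analytic on a common ball. They are unique by Lemma~\ref{paths}(b), because $b$ is a submersion near $s(t_0)$. Another choice of $b$ only changes coordinates on the content space.

The main point is that \textit{any two splittings commute}. Let $P$ and $Q$ be splittings on a small ball, and put $R=PQ-QP$. This field is parallel and skew-adjoint. For $\tau$ in a cofinite subspace, it commutes with the Hessian $H_\tau$ of $\phi_\tau$. The covariant derivative of the vector field $R\nabla\phi_\tau$ is $RH_\tau$, which is therefore skew-adjoint. In other words, $R\nabla\phi_\tau$ is a Killing field. The Killing fields on a connected $r$-dimensional manifold form a space of dimension at most $r(r+1)/2$~\cite{Kobayashi}. Hence, $R\nabla\phi_\tau\equiv0$ for all $\tau$ in a smaller cofinite subspace. By (\ref{stability}), the corresponding gradients span the tangent space at some point of the ball. So $R$ vanishes at that point and, being parallel, it vanishes everywhere.

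It follows that the splittings form a finite Boolean algebra. Its minimal nonzero members are mutually orthogonal and add up to the identity. By the local de Rham theorem~\cite{Kobayashi}, mutually orthogonal parallel distributions that span the tangent space are tangent to the factors of a local Riemannian product. This gives the coordinates in step 5 and their uniqueness.

Now take any representation. By Lemmas~\ref{paths} and~\ref{sum}, for almost every $t_0$, the variables $(b^{(1)},\ldots,b^{(N)})$ are coordinates on the content space. By (\ref{affine}), the metric is a product in these coordinates. By (\ref{additive}), $\phi_\tau$ is a sum of functions on the factors whenever $\tau\in\bigcap_i\B_i$. Therefore, the projection $P_i$ onto the $i$th factor is a splitting, and so it is a sum of minimal ones. This proves (a). A splitting contained in $P_i$ restricts to a splitting of the $i$th factor, which proves (b).

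For (c), $h_i$ is a function of $b^{(i)}$, and
\begin{displaymath}
[x,b^{(i)}_a]=\sum_c\,[b^{(i)}_a,b^{(i)}_c]\,\partial_ch_i(b^{(i)}).
\end{displaymath}
This determines the derivatives of $h_i$ along the trajectory, and hence as analytic germs. The same formula holds in any coordinates on the $i$th factor, including those supplied by the procedure.
\end{proof}

Notice that Theorem~\ref{blind} has no exceptional case. The rotations that cause the Gaussian ambiguity of ordinary BSS would give noncommuting splittings, and (\ref{stability}) excludes these.

Theorem~\ref{blind} is local in time. For sources without carriers, the pieces can be joined. Call a source \textit{indecomposable} if $h$ is not constant, if it has no carrier, and if the following holds at every regular point: the content space is not a local Riemannian product of two positive-dimensional factors over which $h$ is additive. Equivalently, $0$ and $1$ are the only parallel orthogonal projections that commute with the Hessian of $h$ on the content space. Define the \textit{signature} of a state $z$ to be the family
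\begin{displaymath}
\Psi(z)=(I_\tau(z))_{\tau\in\E'} .
\end{displaymath}
It is unaffected by adding a constant to $h$.

\begin{theorem}
\label{global}
Let (\ref{mixture}) be a representation by $N$ indecomposable sources, and suppose that no two of them have the same signature at any time in $(0,T)$. Then every representation $x=\sum_j\tilde h_j(\tilde s_j)$ with nonconstant $\tilde h_j$ has at most $N$ terms. It has exactly $N$ terms if its sources are indecomposable. Whenever it has $N$ terms, they can be renumbered so that
\begin{equation}
\label{same}
\tilde h_i(\tilde s_i(t))=h_i(s_i(t))+\mathrm{const}_i\quad\mbox{on }(0,T).
\end{equation}
\end{theorem}

\begin{proof}
The condition $\B=\E$ is a property of $x$. By Lemma~\ref{sum}, the sources of the second representation therefore have no carriers. Being nonconstant, they have positive content dimensions.

Near almost every time, the two representations give families of splittings $P_i$ and $Q_j$ of the same content space. These commute with one another and with the Hessian of $\phi_{\mathsf{x}}$. By indecomposability, each $P_iQ_j$ is $0$ or $P_i$. So each $Q_j$ is a sum of some of the $P_i$, and there are at most $N$ of the $Q_j$. If the second representation is also indecomposable, the argument can be reversed.

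Suppose that there are $N$ terms. Near almost every time, there is then a permutation $\sigma$ with $Q_{\sigma(i)}=P_i$. On the content space,
\begin{displaymath}
\nabla h_i=P_i\nabla\phi_{\mathsf{x}}=\nabla\tilde h_{\sigma(i)} .
\end{displaymath}
So the corresponding waveforms differ by a constant near that time, and their signatures agree there. For each $\sigma$, let $A_\sigma$ be the set of times at which $\Psi_i(s_i)=\tilde\Psi_{\sigma(i)}(\tilde s_{\sigma(i)})$ for all $i$. These finitely many sets are closed and have a dense union, so they cover $(0,T)$. They are disjoint, because the $\Psi_i(s_i(t))$ are distinct. By connectedness, one of them is all of $(0,T)$. Renumber so that this $\sigma$ is the identity.

It remains to show that the constants do not change. Fix $i$ and omit it from the notation. The two sources have the same content dimension, since $Q_i=P_i$. By (\ref{stability}), we can choose content variables $b$ from $\E'$. Let $\tilde b$ be given by the same expressions for the second source, and let $G,\tilde G$ be the Gram matrices. Wherever $G$ is invertible,
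\begin{equation}
\label{dh}
dh=\sum_{a,c}\Gamma(h,b_a)\,(G^{-1})_{ac}\,db_c ,
\end{equation}
and likewise for $\tilde h$. Let $\Sigma\subset M\times\tilde M$ be the set on which
\begin{displaymath}
b=\tilde b,\quad G=\tilde G,\quad \Gamma(h,b)=\tilde\Gamma(\tilde h,\tilde b),\quad\det G\neq0 .
\end{displaymath}
Since the signatures agree, $(s(t),\tilde s(t))\in\Sigma$ for almost every $t$. By (\ref{dh}), $h-\tilde h$ is constant on every connected submanifold contained in $\Sigma$.

The set $\Sigma$ is semianalytic. Its intersection with a small coordinate ball around any point of $M\times\tilde M$ is therefore a finite union of connected analytic submanifolds~\cite{Bierstone}. Hence, near any time, the continuous function $h(s(t))-\tilde h(\tilde s(t))$ takes only finitely many values on a dense set. It is thus locally constant, which proves (\ref{same}).
\end{proof}

Call two indecomposable sources \textit{twins} if both have content dimension one and the curves traced by their signatures share an arc. Lemma~\ref{collisions} in the appendix shows that independent diffusions on sources that are not twins almost surely never have equal signatures. Combining this with Theorems~\ref{bounded} and~\ref{global} gives the following result.

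\begin{corollary}
\label{main corollary}
Let $N$ independent diffusions evolve on complete state spaces, and let their waveforms be bounded and nonconstant. Then none of the sources has a carrier. If they are indecomposable and no two are twins, then almost surely every segment of their sum determines $N$. It also determines all $N$ waveforms on that segment, up to order and additive constants.
\end{corollary}

Some exclusion of twins is unavoidable. Two independent copies of a one-dimensional diffusion can be exchanged from the moment they meet, without changing their sum or their joint law. Identical sources of content dimension two or more are allowed.

Everything becomes explicit when each source has one degree of freedom. Let $M$ be an interval, let $h(s)=s$, and let $\Gamma(s,s)=a(s)>0$. We claim that \textit{there is a carrier if and only if $a$ is affine}. This is the local variance of Gaussian and of squared Bessel processes.

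If $a$ is affine, so are all invariants, and $r=0$. Conversely, if there is a carrier, then $r=0$, and the invariants span a finite-dimensional space. Let a prime denote differentiation with respect to arc length $\theta$, and let $V$ be the space of derivatives of invariants. It contains $p=s'=\sqrt a$, and it is closed under $(q_1,q_2)\mapsto(q_1q_2)'$. Choose a nonzero $q\in V$ with the largest order $k$ of vanishing at $\theta=0$.

If $k=0$, then $V$ is a line, so $(p^2)'$ is a multiple of $p$ and $p'$ is constant. If $k\geq1$, then $(q^2)'$ has order $2k-1$, which forces $k=1$. The members of $V$ that vanish at $0$ then form a line. So $(q^2)'$ is a multiple of $q$, and $q$ is a multiple of $\theta$. Hence, $V$ is preserved by the operator $Au=(\theta u)'$, which multiplies $\theta^j$ by $j+1$. The function $(A-1)(A-2)p$ vanishes to second order, so it is zero, and again $p'$ is constant. Since $da/ds=2p'$, the claim follows.

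For a sum of such sources with non-affine $a_i$, the procedure reduces to finitely many brackets and an eigenvalue problem. Start with $u_1=x$, and append a bracket $[u_a,u_c]$ to the list whenever this raises the rank. When no bracket does so, all invariants are locally functions of the list. By Lemma~\ref{sum}, the list then has $N$ members. Form the matrices $G_{ac}=[u_a,u_c]$ and
\begin{equation}
\label{hessian}
\begin{aligned}
2H_{ac}={}&[u_a,[x,u_c]]+[u_c,[x,u_a]]\\
&-[x,[u_a,u_c]] .
\end{aligned}
\end{equation}
By a standard identity~\cite{Bakry}, $H_{ac}$ is the Hessian of $\sum_is_i$, evaluated on $\nabla u_a$ and $\nabla u_c$. In arc-length coordinates, that Hessian is diagonal. Therefore, the roots of $\det(H-\lambda G)=0$ are
\begin{displaymath}
\lambda_i(t)=\tfrac12\,\frac{da_i}{ds_i}(s_i(t)).
\end{displaymath}
By Lemma~\ref{paths}, they are distinct and nonzero at almost every time. If $\xi$ is the eigenvector for $\lambda_i$ with $\xi^TG\xi=1$, then $\sum_a\xi_a\nabla u_a$ is a unit vector along the $i$th factor. Hence,
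\begin{displaymath}
a_i(s_i)=\Big(\sum_a\xi_a[u_a,x]\Big)^2 .
\end{displaymath}
Near such a time, the plot of $\lambda_i$ against $a_i$ is a curve. The source is obtained by integrating $ds_i=da_i/(2\lambda_i)$ along it.

\section{Analytic Examples: Separating Any Number of Sounds Recorded with a Single Microphone}

The first example is a simple model of whispering. Each voice is a noise-driven waveform $w_i$ whose power $v_i>0$ fluctuates:
\begin{equation}
\label{whisper}
\begin{aligned}
dw_i&=\sqrt{v_i}\,dW_i+(\mbox{drift})\,dt,\\
dv_i&=\sqrt{\kappa_i}\,v_i\,dW_i'+(\mbox{drift})\,dt .
\end{aligned}
\end{equation}
Here, all Brownian motions are independent, and the constants $\kappa_i>0$ and the drifts are unknown. The microphone records $x=\sum_iw_i$. For one voice,
\begin{displaymath}
\Gamma(w,w)=v,\quad\Gamma(w,v)=0,\quad\Gamma(v,v)=\kappa v^2 .
\end{displaymath}
The invariants in $\E'$ span the infinite-dimensional space of polynomials in $v$ without constant term. So the content is the power $v$, and the carrier is the waveform $w$.

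The contents can be found in closed form. Put $u_0=[x,x]$ and $u_{k+1}=[u_0,u_k]$. By induction,
\begin{equation}
\label{prony}
\frac{u_k(t)}{k!}=\sum_{i=1}^Nv_i(t)\,\big(\kappa_iv_i(t)\big)^k .
\end{equation}
These are the moments of a measure with masses $v_i$ at the points $\kappa_iv_i$, which are distinct at almost every time. The number of voices is the rank of the associated Hankel matrix. Prony's method then gives all $v_i(t)$ and $\kappa_i$ from $u_0,\ldots,u_{2N-1}$. On the other hand, if $N\geq2$, the vector $\partial/\partial w_1-\partial/\partial w_2$ annihilates all invariants. By Lemma~\ref{hidden}, the waveforms cannot be recovered. This is an exact counterpart of the behavior seen numerically in~\cite{Levin-invariants}.

The outcome depends on the form of the local covariance. If $\sqrt{\kappa_i}\,v_i$ is replaced by $\sqrt{\kappa v_i}$ in (\ref{whisper}), all invariants of one voice lie in the span of $w$ and $v$. The content dimension is then zero. By Theorem~\ref{extraction}, even the power of such a voice is lost in a chorus of its copies.

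The second example has multidimensional content. Let each state diffuse on a round sphere of dimension at least two, and let $h_i$ be any nonconstant analytic function. By Theorem~\ref{bounded}, there are no carriers. By (\ref{affine}), the content variables define a local Riemannian submersion onto the content space. Such a map does not decrease sectional curvature~\cite{ONeill}, so the content space is either one-dimensional or positively curved. In neither case is it a product, and every such source is therefore indecomposable.

For instance, on the unit sphere in $\R^3$, the function $h=z_1z_2$ has
\begin{displaymath}
\Gamma(h,h)=z_1^2+z_2^2-4h^2 .
\end{displaymath}
This is functionally independent of $h$, so $r=2$. By Corollary~\ref{main corollary}, the sum of any number of independent, identically distributed copies of this waveform determines every one of them, up to order and additive constants.

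\section{Discussion}

In linear BSS with enough sensors, the obstruction to separation is Gaussianity. This paper identifies the corresponding obstruction for one sensor and noise-driven sources: it is the affine carrier in (\ref{affine}). The content of a source can be recovered locally from any mixture, and it has a unique finest factorization that is determined by the recording. For bounded sources on complete state spaces, the content includes the waveform. Except for the statements that mention diffusions, these conclusions concern a single path. They use neither stationarity nor any knowledge of the drifts.

Two extensions require no new ideas. First, adding an arbitrary locally Lipschitz signal to $x$ does not change any bracket. Since Theorem~\ref{extraction}(a) uses only invariants in $\E'$, it remains valid in the presence of such a background. Second, the states may have continuous velocities and be driven by random \textit{forces}, as in a Langevin equation. In that case, $D_n$ should be applied to the time derivative of each signal. Lemma~\ref{paths}(b) holds with the same proof, because a $C^1$ signal has zero derivative at almost every one of its zeros. Therefore, Theorems~\ref{blind} and~\ref{global} hold for paths that satisfy (\ref{trajectory}) with this modified bracket.

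The limitations should also be stated. The results assume analytic sources and exact observation in continuous time, and they rely on the fine-scale randomness of the signals. They do not cover band-limited signals or the periodically driven voices of~\cite{Levin-invariants}. Each further bracket amplifies measurement noise, and no claim is made here about the amount of data needed in practice. Finally, steps 2--4 of the general procedure refer to infinitely many invariants. They establish what the recording determines, whereas finite formulas have been given only in (\ref{hessian}) and (\ref{prony}). It would be valuable to find such formulas for general multidimensional sources.

\appendix[Properties of the sample paths]

\begin{proof}[Proof of Lemma~\ref{paths}]
(a) Embed $M$ properly and smoothly in a Euclidean space, so that the diffusion becomes a vector It\^o process $Z$. By stopping at exits from compact sets, we may assume that its drift and its covariance density $c(t)$ are bounded. Put $\epsilon=2^{-n}$, and let $\eta_t$ be either $|D_nZ(t)|^4$ or
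\begin{displaymath}
D_nZ_k(t)\,D_nZ_l(t)-\frac1\epsilon\int_t^{t+\epsilon}c_{kl}(t')\,dt' .
\end{displaymath}
By the Burkholder--Davis--Gundy inequality, $\eta_t$ has uniformly bounded second moments. Its conditional expectation $\bar\eta_t$, given the past at time $t$, is $O(1)$ in the first case and $O(\sqrt\epsilon)$ in the second. The variables $\eta_t-\bar\eta_t$ are orthogonal at times more than $\epsilon$ apart. Their integral over an interval therefore has mean square $O(\epsilon)$, and it tends to zero almost surely by the Borel--Cantelli lemma.

Thus, almost surely, the products $D_nZ_k\,D_nZ_l$ are bounded in $L^2$, and their integrals over intervals with rational endpoints converge to those of $c_{kl}$. This gives weak convergence. The paths are H\"older continuous with an exponent greater than $1/4$. Hence, for every smooth $u$, the difference $D_nu(Z)-du(Z)\,D_nZ$ tends to zero uniformly, and (\ref{trajectory}) follows.

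(b) Let $v$ be smooth, and let $E$ be the set of times in a compact interval at which $v(s(t))=0$. The function $D_nv(s)$ vanishes on $E\cap(E-\epsilon)$, so
\begin{displaymath}
\int_E(D_nv(s))^2dt\leq|E\setminus(E-\epsilon)|^{1/2}\,\big\|(D_nv(s))^2\big\|_{L^2}.
\end{displaymath}
The first factor tends to zero. The second is bounded, because a weakly convergent sequence is bounded. By (\ref{trajectory}), $\int_E\Gamma(v,v)(s)\,dt=0$, so $dv(s(t))=0$ for almost every $t\in E$. Apply this successively to $u$ and its partial derivatives, using charts and cutoff functions. At almost every time at which $u(s(t))=0$, all derivatives of $u$ vanish at $s(t)$. This is impossible for a nonzero analytic function on a connected set.
\end{proof}

\begin{lemma}
\label{hidden}
Let $p$ be a point of a source or mixture at which the differentials of the invariants span a space of maximal dimension. Suppose that a tangent vector at $p$ annihilates all invariants but not the analytic function $\phi$. Then, for a diffusion started at $p$, the conclusion of Theorem~\ref{extraction}(b) holds for all sufficiently small boxes $O$ in suitable coordinates.
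\end{lemma}

\begin{proof}
Choose coordinates $(u,v)$ near $p$ in which $u$ consists of invariants that realize the rank of $\E$. All invariants, including the recording and $\Gamma(u_a,u_c)$, are functions of $u$ alone, while $\partial\phi/\partial v\neq0$ at $p$. The Cholesky factor of the local covariance gives the driftless system
\begin{displaymath}
\begin{aligned}
du&=\sigma_{11}(u)\,dW,\\
dv&=\sigma_{21}(u,v)\,dW+\sigma_{22}(u,v)\,dW' .
\end{aligned}
\end{displaymath}
Extend these coefficients outside $O$, keeping their form, so that they are smooth, have bounded derivatives, and are bounded and uniformly elliptic. By Girsanov's theorem, the law of this system and the law of the given diffusion are equivalent on the event of staying in $O$.

Solve the system twice from $p$, with the same $W$ and with independent copies of $W'$. This gives $(u,v)$ and $(u,\tilde v)$, with the same $u$. The triple $(u,v,\tilde v)$ is a uniformly elliptic diffusion with smooth coefficients. So it has a density at time $T$, and with positive probability both solutions stay in $O$. On that event, they produce the same recording. However, $\phi(u,v)-\phi(u,\tilde v)$ is a nonzero analytic function, so their values of $\phi$ at time $T$ almost surely differ. No function of the recording can be correct for both.
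\end{proof}

\begin{lemma}
\label{collisions}
If two indecomposable sources are not twins, then independent diffusions on them almost surely have different signatures at all positive times.
\end{lemma}

\begin{proof}
By (\ref{stability}), $\E'$ has rank $r_i\geq1$ for source $i=1,2$. Suppose that all of the differences $I^{(1)}_\tau-I^{(2)}_\tau$, with $\tau\in\E'$, vanish on an analytic hypersurface $S\subset M_1\times M_2$. Each $(dI^{(1)}_\tau,-dI^{(2)}_\tau)$ is then a multiple of the conormal $(\nu_1,\nu_2)$ of $S$.

If $\nu_2$ vanished on an open part of $S$, that part would locally be the product of a hypersurface in $M_1$ and an open subset of $M_2$. All $dI^{(2)}_\tau$ would vanish on that open subset, contradicting $r_2\geq1$. The same reasoning applies to $\nu_1$. So both are nonzero on an open part of $S$, which projects onto open subsets of both $M_1$ and $M_2$. It follows that $r_1=r_2=1$ and that the signature curves share an arc. This has been excluded, so no such $S$ exists.

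The zero set of a nonzero analytic function is a countable union of connected analytic submanifolds of positive codimension. Apply this to one nonzero difference, and then apply it to a further difference on each resulting hypersurface. The set where the signatures agree is thus contained in countably many submanifolds of codimension at least two. A nondegenerate diffusion with smooth coefficients almost surely does not reach such a submanifold from outside~\cite{Friedman}. At each positive rational time, the diffusion has a density and is almost surely outside all of them. The lemma follows.
\end{proof}

\end{document}
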